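\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{An elementary proof of the sharper observability\\ for diffusion equations in $\mathbb R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan and Zhang proved that a diffusion equation in $\R^N$ with time-independent, Lipschitz and uniformly elliptic coefficients is observable at cost $Ce^{\varepsilon/T}$ from a lattice of balls that leaves sufficiently small holes. We give a short proof of this result and of the accompanying interpolation inequality. It uses two integrations by parts for the wave equation and the three-lines theorem, and it needs no unique continuation estimate. It also shows how the constants depend on $\varepsilon$.
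\end{abstract}

\section{Introduction}
Let $N\ge1$. This note concerns real-valued solutions of
\begin{equation}\label{heat}
\begin{cases}
\partial_tu-\dv(A(x)\nabla u)=0&\text{in }\R^N\times(0,+\infty),\\
u(\cdot,0)=u_0\in L^2(\R^N).
\end{cases}
\end{equation}
The matrix $A=(a_{jk})_{j,k=1}^N$ is real and symmetric, and for some $\lambda\ge1$,
\begin{equation}\label{coef}
|a_{jk}(x)-a_{jk}(y)|\le\lambda|x-y|,\qquad
\lambda^{-1}|\xi|^2\le A(x)\xi\cdot\xi\le\lambda|\xi|^2
\qquad(x,y,\xi\in\R^N).
\end{equation}
The operator $\mathcal A=-\dv(A\nabla\,\cdot\,)$, with domain $H^2(\R^N)$, is self-adjoint and nonnegative in $L^2(\R^N)$, and the solution of \eqref{heat} is $u(t)=e^{-t\mathcal A}u_0$.

On bounded domains, observability of the heat equation from any nonempty open set goes back to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}, who used Carleman estimates. When the wave equation is observable, one may instead transfer its observability to the heat equation; see \cite{Russell,Miller04,Miller06,EZ}, and \cite{EIMO} for rough coefficients. In particular, on smooth compact manifolds Miller \cite{Miller04} bounded the constant $K$ in the cost $e^{K/T}$ by a multiple of the squared length of the longest unobserved ray; see also \cite{LL}. On $\R^N$, the observable sets for the Laplacian are the thick sets \cite{EV,WWZZ}. The dependence of the cost on the scale of the set is studied in \cite{EV,NTTV}. Lipschitz coefficients are treated in \cite{DYZ,BM} by means of elliptic propagation of smallness.

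Duan and Zhang \cite{DZ} showed that, under \eqref{coef}, the constant in the exponent can be made arbitrarily small with an observation set whose complement is unbounded. Their proof transforms \eqref{heat} locally into an elliptic equation in $N+1$ variables, using two lemmas of \cite{DYZ}. It then applies a propagation of smallness estimate of Nguyen \cite{Nguyen}, sums the local bounds, and ends with a telescoping series. Our purpose is to prove their theorems without these tools.

We write $\|\cdot\|$ and $\|\cdot\|_E$ for the norms of $L^2(\R^N)$ and $L^2(E)$, and $B_r(x)$ for an open ball. The observation set is that of \cite{DZ}: for $r,\sigma>0$,
\begin{equation}\label{omega}
a_\sigma:=\frac{2r+\sigma}{\sqrt N},\qquad
\omega^\sigma:=\bigcup_{k\in\mathbb Z^N}B_r(a_\sigma k).
\end{equation}
Let $P:=a_\sigma\big(\mathbb Z^N+(\frac12,\dots,\frac12)\big)$ be the set of centers of the lattice cells. Each $p\in P$ lies at distance $r+\sigma/2$ from the lattice, so $\omega^\sigma$ does not meet $B_{\sigma/2}(p)$.

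The first result is an interpolation inequality at one time.

\begin{Theorem}\label{T1}
Assume \eqref{coef}. There are $c\in(0,1/4]$ and $C>0$, depending only on $N$ and $\lambda$, with the following property. If $\varepsilon\in(0,1)$, $r>0$ and $0<\sigma\le c\min\{r,\varepsilon\}$, then every solution of \eqref{heat} satisfies, for all $T>0$,
\[
\int_{\R^N}|u(x,T)|^2dx\le Ce^{\frac\varepsilon T}
\left(\int_{\omega^\sigma}|u(x,T)|^2dx\right)^{1-\varepsilon}
\left(\int_{\R^N}|u_0(x)|^2dx\right)^{\varepsilon}.
\]
\end{Theorem}

The second is the observability inequality.

\begin{Theorem}\label{T2}
Assume \eqref{coef}. There are $c\in(0,1/4]$ and $C>0$, depending only on $N$ and $\lambda$, with the following property. If $\varepsilon\in(0,1)$, $r>0$ and $0<\sigma\le c\min\{r,\sqrt\varepsilon\}$, then every solution of \eqref{heat} satisfies, for all $T>0$,
\[
\int_{\R^N}|u(x,T)|^2dx\le\frac C\varepsilon\,e^{\frac\varepsilon T}\int_0^T\!\!\int_{\omega^\sigma}|u(x,t)|^2dx\,dt.
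\]
\end{Theorem}

\begin{Remark}
In both statements $\sigma<\min\{1,r/2\}$, so they contain Theorems 1.1 and 1.2 of \cite{DZ}. They also give the dependence of $C$ and $\sigma$ on $\varepsilon$, which is asked for in \cite[Remark 1.1]{DZ}. The orders $\sqrt\varepsilon$ and $1/\varepsilon$ in Theorem \ref{T2} cannot be improved; see Remark \ref{sharp}.
\end{Remark}

As in \cite{DZ}, the usual duality between observation and control turns Theorem \ref{T2} into a bound for null controls.

\begin{Corollary}
Under the assumptions of Theorem \ref{T2}, let $T>0$ and $y_0\in L^2(\R^N)$. There is a control $F$, vanishing outside $\omega^\sigma\times(0,T)$, with
\[
\|F\|_{L^2(\R^N\times(0,T))}^2\le C\varepsilon^{-1}e^{\varepsilon/T}\|y_0\|^2,
\]
such that the solution of $\partial_ty+\mathcal Ay=F$, $y(0)=y_0$, satisfies $y(T)=0$.
\end{Corollary}

The idea is to take $u(T)$ as the initial velocity of a wave, and to follow the energy of this wave outside a neighborhood of the holes. For a short time, this exterior energy is bounded by $\|u(T)\|_{\omega^\sigma}^2$, because waves have finite speed. Within a longer time, still of order $\sigma$, it reaches a fixed fraction of $\|u(T)\|^2$, because a wave cannot stay in small holes. The smoothing of \eqref{heat} makes the wave an entire function of time, so the three-lines theorem carries the first bound over to the longer interval. The smallness of the holes is essential, and the argument does not cover general thick sets.

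The ingredients are classical. The multiplier is a cut-off version of that of Morawetz \cite{Morawetz}, in the form used in control theory by Lions and Komornik \cite{Komornik}; see \cite{EIMO} for nonsmooth coefficients. The use of waves to observe heat comes from the works on transmutation cited above, of which \cite{Miller04} is the closest. Complex analysis in the time variable of a wave is also an established tool \cite{Lebeau,Sikora}. The last step of our proof is an integrated form of the telescoping argument of \cite{Miller10,PW}. What we add is the way these are combined in Lemma \ref{key}, which gives an estimate at a single time.

Section \ref{aux} contains one geometric lemma and two lemmas on waves. Theorem \ref{T1} is proved in Section \ref{pf1}, and Theorem \ref{T2} in Section \ref{pf2}.

\section{Auxiliary lemmas}\label{aux}
Throughout the proofs we assume that
\begin{equation}\label{small}
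0<\sigma\le\frac{\min\{r,1\}}{4N^{3/2}\lambda^2},
\end{equation}
and we set
\[
\rho:=\sqrt N\sigma,\qquad d(x):=\operatorname{dist}(x,P),\qquad\Omega:=\{x\in\R^N:d(x)\ge2\rho\}.
\]
By \eqref{small}, we have $N\lambda^2\rho\le1/4$ and $8\rho\le a_\sigma$. In particular, the balls $B_{4\rho}(p)$, $p\in P$, are disjoint.

\begin{Lemma}\label{geom}
If $x\notin\omega^\sigma$, then $d(x)<\rho$.
\end{Lemma}
\begin{proof}
Write $a=a_\sigma$ and $R=r+\sigma/2=\sqrt Na/2$. Choose $p\in P$ with $t_j:=|x_j-p_j|\le a/2$ for all $j$. The vertex of this cell nearest to $x$ is at distance at least $r$ from $x$, so
\[
r^2\le\sum_{j}\Big(\frac a2-t_j\Big)^2\le\frac a2\sum_j\Big(\frac a2-t_j\Big)=R^2-\frac a2\sum_jt_j .
\]
Since $R^2-r^2<\sigma R$, we get $|x-p|\le\sum_jt_j<2\sigma R/a=\rho$.
\end{proof}

Fix $h>0$ and a real $g\in L^2(\R^N)$, and let $f:=e^{-h\mathcal A}g$. With $\Lambda:=\mathcal A^{1/2}$, define
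\[
w(z):=\frac{\sin(z\Lambda)}{\Lambda}f,\qquad U(z):=\big(w'(z),\,A^{1/2}\nabla w(z)\big)\qquad(z\in\mathbb C).
\]
Because of the factor $e^{-h\Lambda^2}$ in $f$, the function $w$ is entire with values in the complex space $H^2(\R^N)$. This regularity justifies all the integrations by parts below. For real $s$, the function $w(s)$ is real and odd in $s$, and it solves
\[
w_{ss}=\dv(A\nabla w),\qquad w(0)=0,\qquad w_s(0)=f.
\]
Its energy density is $|U|^2=w_s^2+q$, where $q:=A\nabla w\cdot\nabla w$.

Let $\nu$ be the spectral measure of $\Lambda$ associated with $g$. Since $\|A^{1/2}\nabla w\|=\|\Lambda w\|$ and $|\cos\zeta|^2+|\sin\zeta|^2=\cosh(2\im\zeta)$, we have
\[
\|U(z)\|^2=\int_{[0,\infty)}\cosh(2\mu\im z)\,e^{-2h\mu^2}\,d\nu(\mu).
\]
As $2\mu|y|-2h\mu^2\le y^2/(2h)$ for real $y$, it follows that
\begin{equation}\label{growth}
\|U(s)\|=\|f\|\quad(s\in\R),\qquad\qquad
\|U(z)\|\le e^{\frac{(\im z)^2}{4h}}\|g\|\quad(z\in\mathbb C).
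\end{equation}

The next lemma is the finite speed of propagation.

\begin{Lemma}\label{speed}
Let $\ell:=\rho/(2\sqrt\lambda)$. Then $\|U(s)\|_\Omega\le\|f\|_{\omega^\sigma}$ for $-\ell\le s\le\ell$.
\end{Lemma}
\begin{proof}
Take a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,\rho]$ and to $1$ on $[3\rho/2,\infty)$. Since $\partial_s|U|^2=2\dv(w_sA\nabla w)$ and $|\nabla d|\le1$,
\[
\frac d{ds}\int\psi(d-\sqrt\lambda s)|U|^2dx
=-\int\psi'(d-\sqrt\lambda s)\Big(\sqrt\lambda\,|U|^2+2w_sA\nabla w\cdot\nabla d\Big)dx\le0 .
\]
At $s=0$, the weighted energy equals $\int\psi(d)f^2dx$, which is at most $\|f\|_{\omega^\sigma}^2$ by Lemma \ref{geom}. For $0\le s\le\ell$, the weight equals $1$ on $\Omega$. This proves the claim for $s\ge0$, and $|U|$ is even in $s$.
\end{proof}

We now show that part of the energy reaches $\Omega$ within a time comparable to $\ell$.

\begin{Lemma}\label{escape}
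Let $S:=48\sqrt\lambda\,\rho=96\lambda\ell$ and $m:=\max_{0\le s\le S}\|U(s)\|_\Omega$. Then $\|f\|\le8(3N+\lambda)\,m$.
\end{Lemma}
\begin{proof}
Define a Lipschitz vector field by
\[
X(x):=\min\Big\{1,\frac{4\rho}{|x-p|}-1\Big\}(x-p)\quad\text{in }B_{4\rho}(p),\ p\in P,
\]
and $X:=0$ elsewhere. Then $|X|\le2\rho$. The Jacobian $DX$ is symmetric with eigenvalues in $[-1,1]$, and $DX=I$ outside $\Omega$. Put
\[
J(s):=\int w_s\Big(X\cdot\nabla w+\frac{N-1}2\,w\Big)dx,\qquad\text{so that }J(0)=0.
\]

We first bound $J'$. Let $A_X$ be the matrix with entries $X\cdot\nabla a_{jk}$. Then
\[
A\nabla w\cdot\nabla(X\cdot\nabla w)=(DX\,A\nabla w)\cdot\nabla w+\tfrac12X\cdot\nabla q-\tfrac12A_X\nabla w\cdot\nabla w .
\]
Using this identity and the wave equation, and integrating by parts, we find
\[
J'=\int\Big(Q+\tfrac12A_X\nabla w\cdot\nabla w\Big)dx,\qquad
Q:=\frac{N-1-\dv X}2\,(w_s^2-q)-(DX\,A\nabla w)\cdot\nabla w .
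\]
Outside $\Omega$ we have $Q=-\frac12|U|^2$, and on $\Omega$ we have $Q\le(N-\frac12+\lambda)|U|^2$. By \eqref{coef}, the operator norm of $A_X$ is at most $2N\lambda\rho$, so
\[
\tfrac12A_X\nabla w\cdot\nabla w\le N\lambda^2\rho\,q\le\tfrac14|U|^2 .
\]
Together with \eqref{growth}, this gives
\begin{equation}\label{Jprime}
J'(s)\le-\tfrac14\|f\|^2+(N+\lambda)m^2\qquad(0\le s\le S).
\end{equation}

Next we bound $J(S)$. At time $s=S$, we have $\|X\cdot\nabla w\|\le2\sqrt\lambda\,\rho\|f\|$ and $\|w\|_\Omega\le\int_0^S\|w_s\|_\Omega\,ds\le Sm$. Since $\dv X=N$ outside $\Omega$,
\[
N\|w\|^2=\int_\Omega(N-\dv X)w^2dx-2\int w\,X\cdot\nabla w\,dx
\le\big(2NSm+4\sqrt\lambda\,\rho\|f\|\big)\|w\|.
\]
Therefore
\begin{equation}\label{JS}
|J(S)|\le\|f\|\big(2\sqrt\lambda\,\rho\|f\|+N\|w\|\big)
\le6\sqrt\lambda\,\rho\|f\|^2+2NSm\|f\|
=S\Big(\tfrac18\|f\|^2+2Nm\|f\|\Big).
\end{equation}
Integrate \eqref{Jprime} over $(0,S)$, and use \eqref{JS} and $m\le\|f\|$. The result is $\frac18\|f\|^2\le(3N+\lambda)m\|f\|$.
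\end{proof}

\section{Proof of Theorem \ref{T1}}\label{pf1}
We use Hadamard's three-lines theorem in the following form. Let $G$ be an entire function with values in a Hilbert space. If $\|G\|\le M_0$ on $\R$ and $\|G\|\le M_1$ on the strip $0\le\im\zeta\le2b$, then
\[
\|G(i\eta)\|\le M_0^{1-\frac\eta{2b}}M_1^{\frac\eta{2b}}\qquad(0\le\eta<2b).
\]
This is the scalar theorem applied to $\langle G,e\rangle$ for unit vectors $e$.

Both of our theorems follow from the next lemma.

\begin{Lemma}\label{key}
There are positive constants $C_1$ and $K$, depending only on $N$ and $\lambda$, such that under \eqref{small} every solution of \eqref{heat} satisfies
\begin{equation}\label{half}
\|u(t)\|^2\le C_1e^{\frac{K\sigma^2}h}\,\|u(t)\|_{\omega^\sigma}\,\|u(t-h)\|\qquad(0<h\le t).
\end{equation}
\end{Lemma}
\begin{proof}
Apply Section \ref{aux} with $g=u(t-h)$, so that $f=u(t)$. Define $b>0$ by $\cosh b=96\lambda=S/\ell$, and consider the entire function
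\[
G(\zeta):=\mathbf 1_\Omega\,U(\ell\cos\zeta),
\]
which takes values in $L^2(\R^N;\mathbb C^{N+1})$. For real $\zeta$, Lemma \ref{speed} gives $\|G(\zeta)\|\le\|f\|_{\omega^\sigma}$. For $0\le\im\zeta\le2b$, we have $|\im(\ell\cos\zeta)|\le\ell\sinh2b$. Since $\ell^2=N\sigma^2/(4\lambda)$, \eqref{growth} gives, in this strip,
\[
\|G(\zeta)\|\le M:=e^{\frac{K\sigma^2}h}\|g\|,\qquad K:=\frac{N\sinh^2(2b)}{16\lambda}.
\]
Note that $\|f\|_{\omega^\sigma}\le\|g\|\le M$. Hence, by the three-lines theorem,
\[
\|U(\ell\cosh\eta)\|_\Omega^2=\|G(i\eta)\|^2\le\|f\|_{\omega^\sigma}M\qquad(0\le\eta\le b).
\]
Thus $\|U(s)\|_\Omega^2\le\|f\|_{\omega^\sigma}M$ for $\ell\le s\le S$. The same bound holds for $0\le s\le\ell$ by Lemma \ref{speed}. Lemma \ref{escape} now yields \eqref{half} with $C_1=64(3N+\lambda)^2$.
\end{proof}

In both theorems we take
\[
c:=\min\Big\{\frac1{4N^{3/2}\lambda^2},\ \frac1{\sqrt{48K}}\Big\},
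\]
so that their hypotheses imply \eqref{small}.

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
We may assume $u(T)\ne0$. The spectral theorem and H\"older's inequality give
\[
\|u(T-\varepsilon T)\|\le\|u(T)\|^{1-\varepsilon}\|u_0\|^\varepsilon,
\]
and clearly $\|u(T)\|_{\omega^\sigma}\le\|u(T)\|_{\omega^\sigma}^{1-\varepsilon}\|u(T)\|^\varepsilon$. Insert these two bounds in \eqref{half} with $t=T$ and $h=\varepsilon T$, and divide by $\|u(T)\|$. This gives
\[
\|u(T)\|\le C_1e^{\frac{K\sigma^2}{\varepsilon T}}\,\|u(T)\|_{\omega^\sigma}^{1-\varepsilon}\,\|u_0\|^\varepsilon .
\]
Since $\sigma\le c\varepsilon$ implies $2K\sigma^2/\varepsilon\le\varepsilon$, squaring proves the theorem with $C=C_1^2$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{pf2}
\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Let $\kappa:=K\sigma^2$ and $\phi(t):=e^{-6\kappa/t}\|u(t)\|$. Taking $h=t/3$ in \eqref{half} and multiplying by $e^{-12\kappa/t}$, we obtain
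\[
\phi(t)^2\le C_1\|u(t)\|_{\omega^\sigma}\,\phi(2t/3)\qquad(t>0).
\]
The integral $\mathcal I:=\int_0^T\phi(t)^2dt$ is finite, and $\int_0^T\phi(2t/3)^2dt\le\frac32\mathcal I$. So the Cauchy--Schwarz inequality gives
\[
\mathcal I\le\frac32C_1^2\int_0^T\|u(t)\|_{\omega^\sigma}^2dt .
\]
On the other hand, $\|u(t)\|$ is nonincreasing, so integration over $(T/2,T)$ gives $\mathcal I\ge\frac T2e^{-24\kappa/T}\|u(T)\|^2$. Hence
\[
\|u(T)\|^2\le\frac{3C_1^2}T\,e^{\frac{24K\sigma^2}T}\int_0^T\|u(t)\|_{\omega^\sigma}^2dt .
\]
Finally, $\sigma\le c\sqrt\varepsilon$ implies $24K\sigma^2\le\varepsilon/2$, and $1/T\le(2/\varepsilon)e^{\varepsilon/(2T)}$. The theorem follows with $C=6C_1^2$.
\end{proof}

\begin{Remark}\label{sharp}
Let $\varepsilon\in(0,1)$, and suppose that
\[
\|u(T)\|^2\le C_*e^{\varepsilon/T}\int_0^T\|u(t)\|_{\omega^\sigma}^2dt
\]
for all $T\in(0,1)$ and all $u_0$. Then $\sigma^2\le32\lambda\varepsilon$ and $C_*\ge1/(e\varepsilon)$.

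For the first bound we argue in the spirit of \cite{Miller04}. The Davies--Gaffney estimate \cite{Davies} states that, for measurable sets $E$ and $E'$,
\[
\|\mathbf 1_Ee^{-t\mathcal A}\mathbf 1_{E'}\|_{L^2\to L^2}\le e^{-\operatorname{dist}(E,E')^2/(4\lambda t)}.
\]
If $u_0\neq0$ is supported in $B_{\sigma/4}(p)$ with $p\in P$, it gives $\|u(t)\|_{\omega^\sigma}^2\le e^{-\sigma^2/(32\lambda t)}\|u_0\|^2$. Since $u(T)\to u_0$ as $T\to0$, this forces $\varepsilon\ge\sigma^2/(32\lambda)$.

For the second bound, take $T=\varepsilon$ and $u_0=\varphi(\cdot/R)$ with $0\ne\varphi\in C_0^\infty(\R^N)$. Then
\[
\|u_0\|^2-2\lambda\varepsilon\|\nabla u_0\|^2\le\|u(\varepsilon)\|^2\le C_*e\,\varepsilon\|u_0\|^2,
\]
and $\|\nabla u_0\|/\|u_0\|\to0$ as $R\to\infty$.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{BM} Burq, N., Moyano, I.: Propagation of smallness and control for heat equations. J. Eur. Math. Soc. 25, 1349--1377 (2023)

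\bibitem{Davies} Davies, E.B.: Heat kernel bounds, conservation of probability and the Feller property. J. Anal. Math. 58, 99--119 (1992)

\bibitem{DYZ} Duan, Y., Yu, H., Zhang, C.: Quantitative unique continuation and observability on an equidistributed set for the diffusion equation in $\R^N$. arXiv:2108.04540

\bibitem{DZ} Duan, Y., Zhang, C.: A sharper observability for diffusion equations in $\R^N$. arXiv:2404.04945

\bibitem{EV} Egidi, M., Veseli\'c, I.: Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost. Arch. Math. 111, 85--99 (2018)

\bibitem{EIMO} Ervedoza, S., Imba, A., Mercado, A., Osses, A.: Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach. arXiv:2608.00912

\bibitem{EZ} Ervedoza, S., Zuazua, E.: Sharp observability estimates for heat equations. Arch. Ration. Mech. Anal. 202, 975--1017 (2011)

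\bibitem{FI} Fursikov, A.V., Imanuvilov, O.Yu.: Controllability of Evolution Equations. Lecture Notes Series 34, Seoul National University (1996)

\bibitem{Komornik} Komornik, V.: Exact Controllability and Stabilization. The Multiplier Method. Masson, Paris (1994)

\bibitem{LL} Laurent, C., L\'eautaud, M.: Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller. Anal. PDE 14, 355--423 (2021)

\bibitem{Lebeau} Lebeau, G.: Contr\^ole analytique I: estimations a priori. Duke Math. J. 68, 1--30 (1992)

\bibitem{LR} Lebeau, G., Robbiano, L.: Contr\^ole exact de l'\'equation de la chaleur. Comm. Partial Differential Equations 20, 335--356 (1995)

\bibitem{Miller04} Miller, L.: Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time. J. Differential Equations 204, 202--226 (2004)

\bibitem{Miller06} Miller, L.: The control transmutation method and the cost of fast controls. SIAM J. Control Optim. 45, 762--772 (2006)

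\bibitem{Miller10} Miller, L.: A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. Discrete Contin. Dyn. Syst. Ser. B 14, 1465--1485 (2010)

\bibitem{Morawetz} Morawetz, C.S.: The decay of solutions of the exterior initial-boundary value problem for the wave equation. Comm. Pure Appl. Math. 14, 561--568 (1961)

\bibitem{NTTV} Naki\'c, I., T\"aufer, M., Tautenhahn, M., Veseli\'c, I.: Sharp estimates and homogenization of the control cost of the heat equation on large domains. ESAIM Control Optim. Calc. Var. 26, 54 (2020)

\bibitem{Nguyen} Nguyen, H.-M.: A dependence of the cost of fast controls for the heat equation on the support of initial datum. SIAM J. Control Optim. 60 (2022)

\bibitem{PW} Phung, K.D., Wang, G.: An observability estimate for parabolic equations from a measurable set in time and its applications. J. Eur. Math. Soc. 15, 681--703 (2013)

\bibitem{Russell} Russell, D.L.: A unified boundary controllability theory for hyperbolic and parabolic partial differential equations. Stud. Appl. Math. 52, 189--211 (1973)

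\bibitem{Sikora} Sikora, A.: Riesz transform, Gaussian bounds and the method of wave equation. Math. Z. 247, 643--662 (2004)

\bibitem{WWZZ} Wang, G., Wang, M., Zhang, C., Zhang, Y.: Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$. J. Math. Pures Appl. 126, 144--194 (2019)
\end{thebibliography}

\end{document}
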